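# NOISY TRANSDUCTIVE KERNEL LEARNING WITH SMALL TEST SETS: A RIDGE PATH CLIPPING APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax high-probability prediction error of noisy Transductive Kernel Learning (TKL) for every training size $m$ and test size $u$. Consider bounded kernels with Eigenvalue Decay Rate (EDR) $j^{-2\beta}$, and put $r=m^{-2\beta/(2\beta+1)}$ and $N=\min\{m,u\}$. For every failure probability $\delta$ below a constant, the minimax test error has order

$$r+\min\left\{\frac r\delta,\ \sqrt{\frac{\log(e+Nmr^2/\delta)}{Nm\delta}},\ \frac{\log(1/\delta)}{N\log(em/N)},\ 1\right\}.$$

The upper bound is attained by Ridge Path Clipping (RPC), which corrects a ridge prediction, input by input, using solutions with smaller ridges. Ridge regression alone is known to attain the optimal rate for $u\ge m$. For smaller test sets it can lose a polynomial factor, even when an oracle chooses the ridge. So can every learner that is linear in the labels. The same analysis gives the minimax $L^p$ risks under EDR alone, with a transition at $p=4$.

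## 1 INTRODUCTION

In transductive regression, a learner sees $m$ labeled and $u$ unlabeled inputs and is judged on those $u$ inputs alone. The local-complexity bounds of Tolstikhin et al. (2014) and Yang (2026) treat bounded losses. The paper on Unbounded Transductive Local Complexity (UTLC) (Anonymous, 2026) treats kernel regression with sub-Gaussian label noise. Its Theorem 4.4 shows that ridge regression has test error of order $r=m^{-2\beta/(2\beta+1)}$ with high probability, and its Theorem D.5 gives a matching lower bound. Both theorems assume $u\ge m$.

In practice the test set is often the smaller part of the data, and we ask what error can be guaranteed then. For a predictor fitted to the training sample, the expected test error does not depend on $u$. The error at a given confidence does, because one badly predicted input can dominate a short average. The classical inductive rate (Caponnetto & De Vito, 2007), combined with Markov's or Bernstein's inequality, gives only $r+\min\{r/\delta,\log(1/\delta)/N,1\}$.

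**Contribution.** We give matching upper and lower bounds, including the logarithmic factors (Theorems 4.2 and 4.3). They improve on the preceding estimate by up to a polynomial factor. They also show that the condition $u\gtrsim m$ is necessary at the exponential confidence level of the UTLC theorem. The main tool is Theorem 4.1, which bounds the contribution of large errors to the risk of RPC, for every bounded kernel.

We further show that small test sets change which methods are optimal. Linear estimators are classically optimal for squared loss over ellipsoids (Pinsker, 1980). Here there are test sizes at which RPC retains the rate $r$, while all linear learners and all ridge solutions are polynomially slower (Theorem 4.4).

Several ideas come from earlier work. We use the minimax quantile criterion, as studied by Ma et al. (2024). Combining estimators through pointwise confidence intervals follows Lepski et al. (1997) and Goldenshluger & Nemirovski (1997). Thresholds that grow as the square root of the level appear in Delyon & Juditsky (1996). Nemirovski (1985) showed that linear estimators fail on Sobolev balls when the loss has a larger exponent than the smoothness constraint. In our problem both are quadratic, and the small test set causes the failure. Tripuraneni & Mackey (2020) study regularization bias at a single test point in linear models. The uniform ridge bounds of Fischer & Steinwart (2020) give rates under an additional embedding condition, which we do not assume.

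## 2 NOTATION

Let $\rho$ be a probability measure on $\mathcal X$, and let $K$ be a measurable kernel with separable Reproducing Kernel Hilbert Space (RKHS) $\mathcal H_K$. Write $K_z=K(\cdot,z)$, and write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm. The training and test index sets are $\mathcal M$ and $\mathcal U$, of sizes $m\ge2$ and $u\ge1$.

| Symbol | Description |
|---|---|
| $T,\ \widehat T$ | $\int K_z\otimes K_z\,d\rho$ and $m^{-1}\sum_{i\in\mathcal M}K_{\mathbf x_i}\otimes K_{\mathbf x_i}$ |
| $\nu_1\ge\nu_2\ge\cdots$ | Eigenvalues of $T$ |
| $\mathcal N(\lambda),\ \widehat{\mathcal N}(\lambda)$ | $\operatorname{tr}T(T+\lambda)^{-1}$ and $\operatorname{tr}\widehat T(\widehat T+\lambda)^{-1}$ |
| $\alpha,\ r,\ D$ | $2\beta/(2\beta+1)$, $m^{-\alpha}$, and $mr=m^{1/(2\beta+1)}$ |
| $N,\ w,\ x$ | $\min\{m,u\}$, $\log(em/N)$, and $\log(1/\delta)$ |

Table 1: Main notation.

We fix $\beta>1/2$ and $a_+>0$. Unless called universal, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\beta$ and $a_+$.

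## 3 PROBLEM SETUP AND SUMMARY OF MAIN RESULTS

### 3.1 Problem Setup

We use the noisy model of Anonymous (2026, Section 4.4), with the kernel bound, signal radius and noise level set to one. The $m+u$ inputs are independent with law $\rho$, and the uniform split is independent of them. The training and test samples are therefore independent. We assume

$$K(z,z)\le1,\qquad \|f^*\|_{\mathcal H_K}\le1,\qquad y_i=f^*(\mathbf x_i)+\varepsilon_i.$$

The noises are independent of each other, the inputs and the split, and satisfy $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$. A learner sees all inputs and the training labels, and may randomize. Its prediction error is

$$\mathrm{MSE}_{\mathcal U}(\widehat f)=\frac1u\sum_{i\in\mathcal U}\big(\widehat f(\mathbf x_i)-f^*(\mathbf x_i)\big)^2.$$

Let $\mathfrak M$ be the set of such models $(K,\rho)$ with $\nu_j\le a_+j^{-2\beta}$ for all $j$. Under standard Gaussian noise, the minimax quantile is

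$$\mathcal Q(m,u,\delta)=\sup_{(K,\rho)\in\mathfrak M}\inf\Big\{t\ge0:\text{ some learner has }\sup_{\|f^*\|_{\mathcal H_K}\le1}\Pr\{\mathrm{MSE}_{\mathcal U}>t\}\le\delta\Big\}.$$

The learner in this definition may know $K$, $\rho$ and $\delta$.

### 3.2 Summary of Main Results

We prove that $\mathcal Q\asymp R$, where

$$R(m,u,\delta)=r+\min\left\{\frac r\delta,\ \sqrt{\frac{\log(e+Nmr^2/\delta)}{Nm\delta}},\ \frac{x}{Nw},\ 1\right\}.\tag{3.1}$$

Table 2 lists some consequences for large $m$.

| Regime | Earlier bound | Minimax order (this paper) |
|---|---|---|
| $u\ge m$, $\delta=4e^{-D}$ | $r$, by the UTLC theorem | $r$ |
| $u<m$, $\delta=4e^{-D}$ | $\min\{1,rm/u\}$, by Bernstein | $\min\{1,rm/(u\log(em/u))\}$ |
| $u=1$, $\delta=r$ | $1$ | $\sqrt{(\log m)/D}$ |
| $\beta=1$, $u\asymp m^{7/12}\log m$, $\delta=m^{-1/4}$ | $m^{-7/12}$, by Bernstein | $m^{-2/3}$ |

Table 2: Rate comparison. In the last row, every linear learner has worst-case error at least of order $m^{-7/12}/\log m$.

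## 4 MAIN RESULTS

### 4.1 Ridge Path Clipping (RPC)

Let $\mathbf K_{\mathcal M}$ be the training Gram matrix. The ridge solution is $\widehat f_\lambda(z)=\mathbf a_\lambda(z)^\top\mathbf y_{\mathcal M}$, where

$$\mathbf a_\lambda(z)=(\mathbf K_{\mathcal M}+m\lambda\mathbf I)^{-1}\big(K(\mathbf x_i,z)\big)_{i\in\mathcal M}.$$

Its noise scale at $z$ is $\sigma_\lambda(z)=\|\mathbf a_\lambda(z)\|_2$. Given $\delta\in(0,1/2]$, RPC proceeds as follows.

1. Put $\eta=128\log(m/\delta)/m$. Let $J$ be the least integer $j\ge0$ with $\widehat{\mathcal N}(2^j\eta)\le m2^j\eta$. Set $\lambda_l=2^{J-l}\eta$ for $0\le l\le J$.
2. Let $I_l(z)$ be the closed interval with center $\widehat f_{\lambda_l}(z)$ and radius $10\sqrt l\,\sigma_{\lambda_l}(z)$.
3. Start from $h_0=\widehat f_{\lambda_0}$. For $l=1,\dots,J$, let $h_l(z)$ be the point of $I_l(z)$ nearest to $h_{l-1}(z)$.
4. Output $\widehat f_{\rm RPC}$, the truncation of $h_J$ to $[-1,1]$.

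Since $\widehat{\mathcal N}\le m$ and $m\eta\ge1$, we have $J\le\lceil\log_2m\rceil$. The rule uses neither the EDR nor the test size.

**Theorem 4.1 (Error Profile Of RPC).** Assume no EDR, and let $r_0>0$ satisfy $\mathcal N(r_0)\le mr_0$. Put $\Delta=\widehat f_{\rm RPC}-f^*$. With probability at least $1-\delta/2$ over the training sample, for all $s>0$,

$$\int\Delta^2\,\mathbb 1_{\{\Delta^2>s\}}\,d\rho\le C\left(\frac{\log(1+mr_0s)}{ms}+\frac{\log(m/\delta)}m\right),\tag{4.1}$$

where $C$ is universal.

Letting $s\to0$ gives the usual risk bound $r_0+\log(m/\delta)/m$. For $s$ above $1/(mr_0)$, the spectrum enters only through a logarithm.

**Proof roadmap for Theorem 4.1.**

(1) *Control one ridge.* The interval $I_l$ absorbs nearly all the noise. The integrated squared distance from $f^*$ to $I_l$ is therefore of order $\lambda_l$.

(2) *Combine the levels.* A projection cannot raise the error above the larger of its previous value and the distance from $f^*$ to the new interval.

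### 4.2 Minimax Prediction Error for Every Test Size

**Theorem 4.2 (Upper Bound).** For every model in $\mathfrak M$, all $m\ge2$ and $u\ge1$, and every $\delta\in(0,1/2]$,

$$\Pr\big\{\mathrm{MSE}_{\mathcal U}(\widehat f_{\rm RPC})\le C\,R(m,u,\delta)\big\}\ge1-\delta.$$

**Theorem 4.3 (Lower Bound).** There is $\delta_0>0$, depending only on $\beta$ and $a_+$, such that $\mathcal Q(m,u,\delta)\ge c\,R(m,u,\delta)$ for all $m\ge2$, $u\ge1$ and $0<\delta\le\delta_0$. The models used all have $\nu_j=a_0j^{-2\beta}$ for one constant $a_0>0$.

**Recovery of the case $u\ge m$.** Here the first two entries of the minimum in (3.1) are at least $x/m$, so $R=r+\min\{x/m,1\}$. This recovers the order in Anonymous (2026, Theorem 4.4) on the unit ball.

**The test size needed for the rate $r$.** At that theorem's level $\delta=4e^{-D}$, the second row of Table 2 shows that the rate $r$ holds exactly when $u\gtrsim m$. If instead $\delta=m^{-b}$ for a fixed $b>0$, then (3.1) gives the rate $r$ exactly when

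$$u\gtrsim\min\{m^{2\alpha-1}\delta^{-1}\log m,\ m^\alpha\},$$

with constants that also depend on $b$.

**Proof roadmap for Theorems 4.2 and 4.3.**

(1) *Upper bound.* Condition on the training sample, split the test errors by size, and apply (4.1) to each part.

(2) *One large error.* Hide a sparse signal among rare inputs. One test input meeting its support produces the first two entries in (3.1).

(3) *Many large errors.* An input that is absent from training but repeated in the test set produces the last two entries.

### 4.3 Suboptimality of Linear Learners and Ridge Regression

A learner is *linear* if its test predictions are $\mathbf W\mathbf y_{\mathcal M}$, where $\mathbf W$ may depend on the model, $\delta$, all inputs, the split and independent randomness. This includes both ridge rules of Anonymous (2026, Theorem 4.4).

**Theorem 4.4 (Linear Learners And Oracle Ridge).** There are one fixed model in $\mathfrak M$ and a constant $\delta_0>0$ such that the following holds under standard Gaussian noise. Suppose $0<\delta\le\delta_0$ and $m^{2\alpha-1}/\delta\le u\le m^\alpha$, and put

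$$t=\min\{r\delta^{-1/(2\beta+1)},\ 1/u\}.$$

1. For every linear learner, some $f^*$ in the unit ball has $\Pr\{\mathrm{MSE}_{\mathcal U}\ge ct\}>\delta$.
2. Some $f^*$ in the unit ball has $\Pr\{\inf_{\lambda>0}\mathrm{MSE}_{\mathcal U}(\widehat f_\lambda)\ge ct\}>\delta$.

For example, take $\delta=m^{-1/(2\beta+2)}$ and $u=\lceil m^{2\alpha-1}\delta^{-1}\log m\rceil$, with $m$ large. Then $R\asymp r$, whereas

$$t\asymp r\cdot m^{1/((2\beta+1)(2\beta+2))}/\log m.$$

**Proof roadmap for Theorem 4.4.** The test set contains many rare inputs. A linear learner that shrinks little on them pays their total variance. One that shrinks strongly makes a large error whenever one of them carries signal.

### 4.4 Minimax Rates in $L^p$

**Corollary 4.5.** Fix $p\in[2,\infty)$. Under standard Gaussian noise, with the infimum over predictors fitted to the training sample,

$$\sup_{\mathfrak M}\inf_{\widehat f}\sup_{\|f^*\|_{\mathcal H_K}\le1}\mathbb E\int|\widehat f-f^*|^p\,d\rho\ \asymp_p\ \begin{cases}D^{2-p/2}/m,&2\le p<4,\\ (\log m)/m,&p\ge4.\end{cases}$$

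RPC with $\delta=m^{-2}$ attains all these rates. Its upper bound for $p\ge4$ needs no EDR.

## 5 CONCLUSION

The size of the test set affects both the attainable error in noisy TKL and the methods that attain it. Formula (3.1) gives that error, and RPC attains it where ridge regression cannot. The formula is a worst case over bounded kernels with a given EDR. An individual kernel can be easier, and we leave its exact quantile open.

## REFERENCES

Anonymous. Transductive learning over unbounded losses: An unbounded transductive local complexity approach. Submission to ICLR 2027, 2026.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

B. Delyon and A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3:215–228, 1996.

S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21, 2020.

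A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6:135–170, 1997.

D. Hsu, S. M. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 17, 2012.

O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947, 1997.

T. Ma, K. A. Verchand, and R. J. Samworth. High-probability minimax lower bounds. arXiv preprint, 2024.

A. S. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 23:1–11, 1985.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133, 1980.

I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

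N. Tripuraneni and L. Mackey. Single point transductive prediction. In *ICML*, 2020.

Y. Yang. Even sharper bounds for transductive learning and its applications. In *NeurIPS*, 2026. arXiv:2609.28459.

**Guide to the appendix.** Section A collects concentration tools. Section B proves Theorems 4.1 and 4.2. Sections C, D and E prove Theorem 4.3, Theorem 4.4 and Corollary 4.5, respectively.

## A MATHEMATICAL TOOLS

**Lemma A.1 (Nonnegative Sums).** Let $S$ be a sum of independent variables in $[0,b]$, and put $\mu=\mathbb ES/b$. For $y,\theta>0$, each of the events

$$S\ge2\mathbb ES+by,\qquad S\le\tfrac12\mathbb ES-by,\qquad S\ge(e^\theta\mathbb ES+by)/\theta$$

has probability at most $e^{-y}$. For $y\ge1$, the first also has probability at most $4\mu e^{-y}$.

*Proof.* Convexity gives $\mathbb Ee^{\theta S/b}\le\exp((e^\theta-1)\mu)$ for all real $\theta$. Markov's inequality with parameters $1$, $-1$ and $\theta$ gives the three bounds. Applied to $e^{S/b}-1$, it bounds the first probability by $(e^{2\mu}-1)/(e^{2\mu+y}-1)\le4\mu e^{-y}$. ∎

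**Lemma A.2 (Gaussian Comparison).** Let $\boldsymbol\varepsilon$ be the training noise, $\mathbf g$ a standard Gaussian vector, and $F\ge0$ a convex $L$-Lipschitz function. Then $\mathbb EF(\boldsymbol\varepsilon)^2\le\mathbb EF(5\mathbf g)^2$, and for $y>0$,

$$\Pr\{F(\boldsymbol\varepsilon)>\mathbb EF(5\mathbf g)+5L\sqrt{2y}\}\le e^{-y}.$$

*Proof.* For $t\ge0$,

$$\mathbb E(\pm\varepsilon_i-t)_+\le\int_t^\infty e^{-v^2/2}\,dv=\sqrt{2\pi}\Pr\{g_i>t\}\le4\mathbb E[g_i\mathbb 1_{\{g_i>t\}}]\le\mathbb E(5g_i-t)_+.$$

Here we used $\mathbb E[g_i\mid g_i>t]\ge\sqrt{2/\pi}$. A convex function on $\mathbb R$ is an affine function plus a positive mixture of the functions $(\pm v-t)_+$ with $t\ge0$. Both variables are centered. Replacing the coordinates one at a time therefore gives $\mathbb E\Phi(\boldsymbol\varepsilon)\le\mathbb E\Phi(5\mathbf g)$ for every convex $\Phi$.

Take $\Phi=F^2$ for the first claim. For the second, take $\Phi=e^{\theta F}$ and use Gaussian concentration in the form $\mathbb Ee^{\theta F(5\mathbf g)}\le\exp(\theta\mathbb EF(5\mathbf g)+25\theta^2L^2/2)$. ∎

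**Theorem A.3 (Hsu et al., 2012).** Let $A_1,\dots,A_m$ be i.i.d. centered symmetric matrices with $\|A_i\|\le b$, $\|\mathbb EA_i^2\|\le v$ and $\operatorname{tr}\mathbb EA_i^2\le vk$. For $t\ge3$,

$$\Pr\Big\{\lambda_{\max}\Big(\frac1m\sum_iA_i\Big)>\sqrt{\frac{2vt}m}+\frac{bt}{3m}\Big\}\le\frac{kt}{e^t-t-1}\le ke^{-t/2}.$$

Finite-rank compressions preserve the hypotheses. The bound thus extends to compact self-adjoint operators on a separable Hilbert space.

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Theorem 4.1

All constants in this proof are universal.

**Step 1: The design event.** Put $\phi_i=(T+\eta)^{-1/2}K_{\mathbf x_i}$ and $A_i=\pm(\phi_i\otimes\phi_i-\mathbb E\phi_i\otimes\phi_i)$. Then $\|A_i\|\le1/\eta$ and $\mathbb EA_i^2\preceq\eta^{-1}T(T+\eta)^{-1}$. Also $\mathcal N(\eta)\le1/\eta\le m$. Apply Theorem A.3 with $b=v=1/\eta$, $k=m$ and $t=m\eta/16$. Outside an event of probability $2m(\delta/m)^4$,

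$$\tfrac12(T+\lambda)\preceq\widehat T+\lambda\preceq\tfrac32(T+\lambda)\qquad\text{for all }\lambda\ge\eta.\tag{B.1}$$

The quantity $\operatorname{tr}\widehat T(T+\lambda)^{-1}$ is an average of $m$ independent variables in $[0,1/\lambda]$ with mean $\mathcal N(\lambda)$. For $\lambda\ge\eta$, Lemma A.1 with $y=m\eta$ places it in $[\mathcal N(\lambda)/2-1,\,2\mathcal N(\lambda)+1]$. Together with (B.1), this gives

$$\mathcal N(\lambda)/3-1\le\widehat{\mathcal N}(\lambda)\le4\mathcal N(\lambda)+2\qquad(\lambda=2^j\eta,\ 0\le j<m),\tag{B.2}$$

outside a further event of probability $2me^{-m\eta}$. We call (B.1)–(B.2) the design event and fix training inputs in it. Note that $J<m$.

The definition of $J$ and (B.2) give $\mathcal N(\lambda_0)\le6m\lambda_0$. Since $\lambda\mathcal N(\lambda)$ is nondecreasing,

$$\mathcal N(\lambda_l)\le2^l\mathcal N(\lambda_0)\le6\cdot4^l\,m\lambda_l.\tag{B.3}$$

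If $J\ge1$, minimality gives $m\lambda_0/2<4\mathcal N(\lambda_0/2)+2$. As $m\lambda_0\ge8$, it follows that $m\lambda_0<16\mathcal N(\lambda_0/2)$. Either $\lambda_0/2<r_0$ or $\mathcal N(\lambda_0/2)\le mr_0$. In both cases,

$$J\ge1\ \Longrightarrow\ \lambda_0\le16r_0.\tag{B.4}$$

**Step 2: One ridge.** For $\lambda=\lambda_l$, write

$$\widehat f_\lambda-f^*=b_l+\mathbf a_\lambda^\top\boldsymbol\varepsilon,\qquad b_l=-\lambda(\widehat T+\lambda)^{-1}f^*.$$

By (B.1), $\|h\|_\rho^2\le2\langle h,(\widehat T+\lambda)h\rangle$ for every $h\in\mathcal H_K$. Hence $\|b_l\|_\rho^2\le2\lambda$, and for every $\mathbf v\in\mathbb R^m$,

$$\|\mathbf a_\lambda^\top\mathbf v\|_\rho^2\le\frac2m\mathbf v^\top\mathbf K_{\mathcal M}(\mathbf K_{\mathcal M}+m\lambda\mathbf I)^{-1}\mathbf v\le\frac2m\|\mathbf v\|_2^2.$$

The identity $\sigma_\lambda(z)^2=m^{-1}\langle K_z,\widehat T(\widehat T+\lambda)^{-2}K_z\rangle$ gives

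$$\sigma_\lambda(z)^2\le\frac1{4m\lambda},\qquad \|\sigma_\lambda\|_\rho^2\le\frac1m\operatorname{tr}T(\widehat T+\lambda)^{-1}\le\frac{2\mathcal N(\lambda)}m.\tag{B.5}$$

Define $F_l(\mathbf v)=\big\|\big(|\mathbf a_\lambda^\top\mathbf v|-10\sqrt l\,\sigma_\lambda\big)_+\big\|_\rho$. This function is convex and $\sqrt{2/m}$-Lipschitz. A standard Gaussian variable satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. By (B.3) and (B.5),

$$\mathbb EF_l(5\mathbf g)^2\le25e^{-2l}\|\sigma_\lambda\|_\rho^2\le300(4/e^2)^l\lambda_l.\tag{B.6}$$

Put $Z_l(z)=\operatorname{dist}(f^*(z),I_l(z))$, so that $\|Z_l\|_\rho\le\|b_l\|_\rho+F_l(\boldsymbol\varepsilon)$. Lemma A.2 with $y=m\eta$ gives

$$\|Z_l\|_\rho^2\le C\lambda_l\qquad(0\le l\le J),\tag{B.7}$$

outside a noise event of probability $me^{-m\eta}$. The total failure probability is at most $2m(\delta/m)^4+3m(\delta/m)^{128}\le\delta/2$.

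**Step 3: Clipping.** By (B.5), the radius of $I_l(z)$ is at most $\tau_l=5\sqrt{l/(m\lambda_l)}$. Since $h_l(z)\in I_l(z)$, we have $|h_l-f^*|\le2\tau_l+Z_l$.

For $k\ge1$, the point $h_k(z)$ lies between $h_{k-1}(z)$ and the point of $I_k(z)$ nearest to $f^*(z)$. Hence $|h_k-f^*|\le\max\{|h_{k-1}-f^*|,Z_k\}$. The final truncation cannot increase the error, because $|f^*|\le1$. Thus, pointwise,

$$(|\Delta|-2\tau_l)_+^2\le\sum_{k=l}^JZ_k^2\qquad(0\le l\le J).\tag{B.8}$$

**Step 4: Choice of level.** Fix $s>0$, and let $l\le J$ be the largest index with $16\tau_l^2\le s$. It exists because $\tau_0=0$. On $\{\Delta^2>s\}$ we have $|\Delta|\le2(|\Delta|-2\tau_l)$. By (B.7) and (B.8), the left side of (4.1) is at most $C\lambda_l$.

If $l=J$, then $\lambda_l=\eta$ and (4.1) follows. Otherwise $s<16\tau_{l+1}^2$, which means $m\lambda_0s<800(l+1)2^l$. The function $y\mapsto\log(1+y)/y$ is decreasing, so

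$$\frac{\log(1+m\lambda_0s)}{m\lambda_0s}\ge\frac{\log2}{800}\,2^{-l}.$$

Therefore $\lambda_l\le C\log(1+m\lambda_0s)/(ms)$, and (B.4) completes the proof. ∎

### B.2 Proof of Theorem 4.2

The EDR gives $\mathcal N(r)\le\sum_j\min\{1,a_+j^{-2\beta}/r\}\lesssim r^{-1/(2\beta)}=mr$. Theorem 4.1 therefore applies with $r_0=Cr$. Fix a training sample on which (4.1) holds. The test errors $Y_i=\Delta(\mathbf x_i)^2$ are then independent copies of a variable $Y\in[0,4]$ with

$$\mathbb EY\lesssim r+\frac xm,\qquad \mathbb E[Y\mathbb 1_{\{Y>s\}}]\lesssim\frac{\log(1+Ds)}{ms}+\frac{\log m+x}m.\tag{B.9}$$

The entry attaining the minimum in (3.1) is deterministic. It thus suffices to treat each entry separately, with conditional failure probability $\delta/2$. The last entry needs only $Y\le4$. If $u>m$, Lemma A.1 gives $\mathrm{MSE}_{\mathcal U}\lesssim r+x/m$, which is the claim. Assume from now on that $u\le m$.

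**Step 1: The first entry.** If $\delta<m^{-2}$, the first two entries exceed one. For these two entries we may therefore assume $\delta\ge m^{-2}$. Then $\log m+x\lesssim\log(1+4D)$. Since $\log(1+Ds)/s$ is decreasing and $Y\le4$, (B.9) gives

$$\mathbb EY\lesssim r,\qquad \mathbb E[Y\mathbb 1_{\{Y>s\}}]\le v(s):=C\frac{\log(1+Ds)}{ms}\quad(s>0).\tag{B.10}$$

Markov's inequality now gives $\mathrm{MSE}_{\mathcal U}\lesssim r/\delta$.

**Step 2: The second entry.** For a constant $A\ge1$, put

$$\ell=\log(e+umr^2/\delta),\qquad s_0=A\sqrt{u\ell/(m\delta)},\qquad \epsilon=uv(s_0)/s_0.$$

Since $Ds_0\le Ae^\ell$, we have $\epsilon\le C\delta(1+\log(1+A))/A^2$. Choose $A$ so that $\epsilon\le\delta/16$. The probability that some $Y_i$ exceeds $s_0$ is at most $\epsilon$.

For $j\ge0$, let $s_j=2^{-j}s_0$ and $S_j=\sum_iY_i\mathbb 1_{\{s_{j+1}<Y_i\le s_j\}}$. Then $\mathbb ES_j/s_j\le uv(s_{j+1})/s_j\le2\cdot4^j\epsilon$. The last part of Lemma A.1 gives

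$$\Pr\{S_j\ge2\mathbb ES_j+(2j+1)s_j\}\le8\epsilon\,4^je^{-2j-1}.$$

All these failure probabilities, including the first, sum to at most $8\epsilon\le\delta/2$. On the remaining event, $\sum_iY_i\le2u\mathbb EY+6s_0$. Hence $\mathrm{MSE}_{\mathcal U}\lesssim r+\sqrt{\ell/(um\delta)}$.

**Step 3: The third entry.** Note that $1\le w\le m/u$ and $\log(4/\delta)\le3x$. By Lemma A.1, with probability at least $1-\delta/4$, the terms with $Y_i\le1/w$ contribute at most

$$2\mathbb EY+\frac{3x}{uw}\lesssim r+\frac x{uw}$$

to the average.

By (B.9), $\mathbb E[Y\mathbb 1_{\{Y>1/w\}}]\lesssim(w\log m+x)/m$. Apply the third bound of Lemma A.1 with $\theta=(1-\alpha)w/2$, for which $e^\theta\le e\min\{m^{(1-\alpha)/2},m/u\}$. With probability at least $1-\delta/4$, the remaining terms contribute at most a constant times

$$e^\theta\Big(\frac{\log m}m+\frac x{mw}\Big)+\frac x{uw}\lesssim m^{-(1+\alpha)/2}\log m+\frac x{uw}\lesssim r+\frac x{uw}.\qquad∎$$

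## C PROOF OF THEOREM 4.3

### C.1 Preparatory lemmas

Let $a_0=\min\{a_+,(2\sum_jj^{-2\beta})^{-1}\}$ and $\nu_j=a_0j^{-2\beta}$, so that $\sum_j\nu_j\le1/2$. We use diagonal models on $\mathcal X=\{0,1,2,\dots\}$. Choose masses $\rho(j)\ge\nu_j$ for $j\ge1$, with total at most one, and put the remaining mass at $0$. Set $K(j,j)=\nu_j/\rho(j)$ for $j\ge1$, and let all other kernel values vanish. The nonzero eigenvalues of $T$ are exactly the $\nu_j$, and

$$\|f\|_{\mathcal H_K}^2=\sum_{j\ge1}f(j)^2\rho(j)/\nu_j.$$

The choice $\rho(j)=\nu_j$ for all $j\ge1$ is called the *Zipf model*.

**Lemma C.1 (Hidden Atoms).** Let $G\ge1$ and $B\ge256$ be integers, and put $q=GB$. Suppose $p,s>0$ satisfy

$$\nu_q\le p\le\frac1{2q},\qquad Gps\le\nu_{2q},\qquad mps\le\frac14\log B.\tag{C.1}$$

Then there are a diagonal model and a prior on its unit ball such that, for every $u$ and every learner,

$$\Pr\Big\{\max_{i\in\mathcal U}\big(\widehat f(\mathbf x_i)-f^*(\mathbf x_i)\big)^2\ge s/4\Big\}\ge\tfrac18\min\{1,uGp\}.$$

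*Proof.* **Step 1: The prior.** Give mass $p$ to each atom in $(q,2q]$ and mass $\nu_j$ to every other $j\ge1$. Divide $(q,2q]$ into $G$ groups of $B$ atoms. In each group $k$, choose an atom $\omega_k$ uniformly and independently. Let $f^*$ equal $\sqrt s$ on the chosen atoms and zero elsewhere. Its squared norm is at most $Gps/\nu_{2q}\le1$. The $\omega_k$ remain independent given the training sample.

**Step 2: Ambiguous groups.** Call group $k$ *ambiguous* if each value of $\omega_k$ has posterior probability at most $1/2$. Comparison with the signal that vanishes on group $k$ bounds the mutual information between $\omega_k$ and the training sample by $mps/2$. By Fano's inequality, the largest posterior probability has expectation at most $(mps/2+\log2)/\log B\le1/4$. Each group is therefore ambiguous with probability at least $1/2$.

**Step 3: Conditional error probability.** Condition on everything the learner sees, including its randomization. This leaves the posterior unchanged. Let $A_k$ be the set of atoms of group $k$ that occur in the test set, and let $\pi_k$ be the posterior probability that $\omega_k\in A_k$.

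At most one restriction of $f^*$ to $A_k$ makes all errors there smaller than $\sqrt s/2$. The zero restriction has posterior probability $1-\pi_k$. In an ambiguous group, every other restriction has probability at most $1/2$. An ambiguous group thus contains an error of size at least $\sqrt s/2$ with probability at least $\pi_k/2$. By independence, some group does so with probability at least

$$1-\prod_{k\text{ ambiguous}}(1-\pi_k/2).\tag{C.2}$$

**Step 4: Averaging.** Mark each group with an independent fair coin. The expectation of (C.2) is the probability that $\omega_k$ occurs in the test set for some marked ambiguous group $k$. Let $M$ count the marked ambiguous groups, so $\mathbb EM\ge G/4$. The test inputs are independent of the signal, the marks and the training sample. By concavity, the probability is

$$\mathbb E[1-(1-Mp)^u]\ge\frac{\mathbb EM}G\big(1-(1-Gp)^u\big)\ge\tfrac18\min\{1,uGp\}.\qquad∎$$

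Put $\pi_0=mr^2=D^2/m\le1$, and for $0<\pi\le1$ define

$$\Psi(\pi)=\min\left\{\frac r\pi,\ \sqrt{\frac{\log(e+\pi_0/\pi)}{m\pi}},\ 1\right\}.$$

**Lemma C.2 (One Large Error).** There is a constant $c_1\in(0,1)$ with the following property. For each $\pi\in(0,1]$ there are a diagonal model and a prior on its unit ball such that, for every $u$ and every learner,

$$\Pr\Big\{\max_{i\in\mathcal U}\big(\widehat f(\mathbf x_i)-f^*(\mathbf x_i)\big)^2\ge c\Psi(\pi)\Big\}\ge c_1\min\{1,u\pi\}.$$

*Proof.* We verify (C.1) with $Gp\gtrsim\pi$ and $s\gtrsim\Psi(\pi)$. We use $D^{-2\beta}=r$ and $q\nu_q\le1/2$.

*Case 1: $\pi\ge\pi_0$.* Take $G=\lceil D\rceil$, $B=256$, $p=\max\{\nu_q,\pi/(2q)\}$ and $s=cr/\pi$. Then $\nu_{2q}\asymp\nu_q\asymp r$ and $p\asymp\pi/D$. Hence $Gp\asymp\pi$, $Gps\asymp cr$ and $mps\asymp c$. A small $c$ gives (C.1).

*Case 2: $(\log m)/m\le\pi<\pi_0$.* Put $y=\pi_0/\pi$ and $\ell=\log(e+y)$, so $\ell\lesssim\log m$. Take

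$$G=\big\lceil D/\sqrt{\ell y}\,\big\rceil,\qquad B=256\big\lceil\sqrt{\ell y}\,(y/\ell)^{1/(4\beta)}\big\rceil,\qquad p=\nu_q,\qquad s=c/G.$$

The number rounded in $G$ equals $\sqrt{m\pi/\ell}\gtrsim1$. The number rounded in $B$ is at least $\sqrt y$, because $1/(4\beta)<1/2$. Therefore

$$q\asymp D(y/\ell)^{1/(4\beta)},\qquad p\asymp r\sqrt{\ell/y},\qquad Gp\asymp\pi,\qquad s\asymp c\sqrt{\ell/(m\pi)}.$$

Also $Gps=c\nu_q$, $mps\asymp c\ell$ and $\log B\gtrsim\ell$. Again a small $c$ gives (C.1).

*Case 3: $\pi<(\log m)/m$.* Use the construction for $\pi'=(\log m)/m$, which falls under Case 1 or 2. Since $D$ is a positive power of $m$, we have $\Psi(\pi')\gtrsim1\ge\Psi(\pi)$. ∎

### C.2 Proof of the lower bound

Take $\delta_0=c_1/4$. If some prior forces $\Pr\{\mathrm{MSE}_{\mathcal U}\ge t\}>\delta$ for every learner, then $\mathcal Q\ge t$.

**Step 1: The term $r$.** We have $\Psi(1)=r$. Apply Lemma C.2 with $\pi=1$ to each test index separately, treating the other test inputs as independent randomization. The fraction of indices with squared error at least $cr$ has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2>\delta$. Hence $\mathcal Q\gtrsim r$.

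**Step 2: One large error.** Apply Lemma C.2 with $\pi=2\delta/(c_1u)$. Its event has probability at least $2\delta$. Since $\Psi(A\pi)\ge\Psi(\pi)/A$ for $A\ge1$,

$$\mathcal Q\gtrsim\frac{\Psi(\delta/u)}u=\min\left\{\frac r\delta,\ \sqrt{\frac{\log(e+umr^2/\delta)}{um\delta}},\ \frac1u\right\}.\tag{C.3}$$

**Step 3: Many large errors.** Let $w\le y\le Nw$, and note that $Nw\le m$. In the Zipf model, choose an atom $j$ whose mass $p$ lies in $[4^{-\beta}a_0y/m,\ a_0y/m]$. Put the uniform prior on $\pm\mathbb 1_{\{j\}}$, and let $V$ count the test inputs equal to $j$.

No training input equals $j$ with probability $(1-p)^m\ge e^{-y}$. On this event, the two signals give the same observations, and their prediction errors sum to at least $2V/u$. Given such inputs, $\mathrm{MSE}_{\mathcal U}\ge V/u$ with probability at least $1/2$.

If $u\le m$, put $k=\lceil y/w\rceil\le\min\{u,2y/w\}$. Then

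$$\Pr\{V\ge k\}\ge(up/k)^k(1-p)^u\ge(cu/m)^ke^{-y}\ge e^{-Cy}.$$

If $u>m$, then $up\gtrsim1$, and the Paley–Zygmund inequality gives $\Pr\{V\ge up/2\}\ge c$. In both cases, for some constant $C_1\ge1$,

$$\Pr\{\mathrm{MSE}_{\mathcal U}\ge cy/(Nw)\}>e^{-C_1y}.$$

**Step 4: Combination.** If $x\ge C_1w$, take $y=\min\{x/C_1,Nw\}$ in Step 3. This gives $\mathcal Q\gtrsim\min\{x/(Nw),1\}$.

If $x<C_1w$, the third entry in (3.1) is at most $C_1/N$. The minimum in (3.1) is then at most a constant times the right side of (C.3) when $u\le m$, and at most $C_1r$ when $u>m$. Together with Step 1, every case gives $\mathcal Q\gtrsim R$. ∎

## D PROOF OF THEOREM 4.4

We use the Zipf model.

**Step 1: Scales.** The hypotheses give $t\ge r$, $umr^2\delta\ge1$ and $D\delta\ge1$. Put $q=\lceil mt\rceil$ and $p=\nu_q$. Then $p\asymp(mt)^{-2\beta}=t(r/t)^{2\beta+1}$, so

$$t\delta\lesssim p\le t\le1/u,\qquad mp\gtrsim1,\qquad uqp\gtrsim1.\tag{D.1}$$

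Every atom in the block $(q,2q]$ has mass between $4^{-\beta}p$ and $p$.

**Step 2: Usable atoms.** Let $n_j$ count the training inputs at $j$, and let $\bar\varepsilon_j$ be their average noise. By (D.1) and the Paley–Zygmund and Markov inequalities, there are constants $0<c_2<C_2$ such that each atom of the block satisfies $c_2mp\le n_j\le C_2mp$ with probability at least $c$.

Let $H$ be the set of atoms in the block that satisfy this condition and occur in the test set. Let $H^-\subseteq H$ consist of those with $\bar\varepsilon_j\le-n_j^{-1/2}$. Since $up\le1$, we have $\mathbb E|H^-|\gtrsim uqp$. Also, $|H^-|$ is at most the number of test inputs in the block, whose second moment is at most $C(uqp)^2$. The Paley–Zygmund inequality gives

$$\Pr\{|H|\ge c_3uqp\}\ge\Pr\{|H^-|\ge c_3uqp\}\ge c.\tag{D.2}$$

**Step 3: Random support.** For a constant $A\ge1$, put $G=\min\{q,\lceil A/(ut)\rceil\}$, so that $1/(Gu)\ge t/(2A)$. Let $S$ be an independent uniform $G$-subset of the block.

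The set $S$ meets any fixed set of at least $c_3uqp/2$ atoms of the block with probability at least $c\min\{1,A\delta\}$, where $c$ does not depend on $A$. Indeed, the meeting is certain if $G=q$. Otherwise its probability is at least $1-e^{-c_3Gup/2}$, and $Gup\ge Ap/t\gtrsim A\delta$.

**Step 4: Linear learners.** Let $f^*$ equal $\pm G^{-1/2}$ on $S$, with independent fair signs, and zero elsewhere. Condition on the inputs and $\mathbf W$, and suppose $|H|\ge c_3uqp$. For each $j\in H$, fix a test index $i(j)$ with input $j$ and define

$$\gamma_j=\sum_{k\in\mathcal M:\ \mathbf x_k=j}W_{i(j),k}.$$

Suppose first that $\gamma_j\ge1/2$ for at least half of $H$. By Cauchy–Schwarz, each corresponding row of $\mathbf W$ has squared norm at least $1/(4n_j)$. Given $f^*$, the vector $\mathbf E$ of test errors is Gaussian, with $\mathbb E\|\mathbf E\|_2^2\gtrsim|H|/(mp)\gtrsim ut$. Every Gaussian vector satisfies $\mathbb E\|\mathbf E\|_2^4\le3(\mathbb E\|\mathbf E\|_2^2)^2$. By Paley–Zygmund, $\mathrm{MSE}_{\mathcal U}\gtrsim t$ with probability at least $1/12$.

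Otherwise, $\gamma_j<1/2$ for at least half of $H$. By Step 3, $S$ contains such an atom $j$ with probability at least $c\min\{1,A\delta\}$. Flipping the sign of $f^*(j)$ changes the error at $i(j)$ by $2(1-\gamma_j)G^{-1/2}\ge G^{-1/2}$. For at least one of the two signs, $\mathrm{MSE}_{\mathcal U}\ge1/(4Gu)\ge t/(8A)$.

**Step 5: Oracle ridge.** Now let $f^*=G^{-1/2}\mathbb 1_S$. With $\gamma_j=n_j/(n_j+m\lambda)$, the ridge solution is $\widehat f_\lambda(j)=\gamma_j(f^*(j)+\bar\varepsilon_j)$. For $j\in H^-$,

$$f^*(j)-\widehat f_\lambda(j)\ge(1-\gamma_j)f^*(j)+\gamma_jn_j^{-1/2},$$

and both terms on the right are nonnegative. By (D.2) and Step 3, with probability at least $c\min\{1,A\delta\}$ we have $|H^-|\ge c_3uqp$ and $S\cap H^-\ne\emptyset$. On this event:

- If $\lambda\le C_2p$, then $\gamma_j\gtrsim1$ throughout $H^-$, so $\mathrm{MSE}_{\mathcal U}\gtrsim|H^-|/(ump)\gtrsim t$.
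- If $\lambda>C_2p$, then $\gamma_j\le1/2$ throughout $H^-$, so $\mathrm{MSE}_{\mathcal U}\ge1/(4Gu)\ge t/(8A)$.

**Step 6: Constants.** In both parts, the error is at least $ct/A$ with probability at least $c_4\min\{1,A\delta\}$ under the prior, where $c_4\in(0,1)$ does not depend on $A$. Take $A=2/c_4$ and $\delta_0=c_4/2$. The probability then exceeds $\delta$, so it does so for some fixed signal. ∎

## E PROOF OF COROLLARY 4.5

Run RPC with $\delta=m^{-2}$. Since $|\Delta|\le2$, the exceptional events below contribute at most $2^pm^{-2}$.

**Step 1: Upper bound for $p<4$.** The case $p=2$ is the first bound in (B.10). For $2<p<4$, the second bound gives

$$\int|\Delta|^pd\rho\le\Big(\frac p2-1\Big)\int_0^\infty s^{p/2-2}v(s)\,ds\lesssim_p\frac{D^{2-p/2}}m\int_0^\infty y^{p/2-3}\log(1+y)\,dy.$$

The last integral is finite.

**Step 2: Upper bound for $p\ge4$.** It suffices to treat $p=4$. At a given input, take the largest $l\le J$ with $4\tau_l\le|\Delta|$. Then $\Delta^2\le4(|\Delta|-2\tau_l)^2$.

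We also have $\Delta^2\lesssim(\log m)/(m\lambda_l)$. For $l<J$ this follows from $|\Delta|<4\tau_{l+1}$, and for $l=J$ from $|\Delta|\le2$. Multiplying the two bounds and using (B.8) gives

$$\int\Delta^4d\rho\lesssim\frac{\log m}m\sum_{k=0}^J\frac{\|Z_k\|_\rho^2}{\lambda_k}.$$

On the design event, Lemma A.2 and (B.6) give $\sum_k\mathbb EF_k(\boldsymbol\varepsilon)^2/\lambda_k\le C$. For the biases, (B.1) at $\lambda=\eta$ and the spectral theorem give

$$\sum_k\frac{\|b_k\|_\rho^2}{\lambda_k}\le2\sup_{\mu>0}\sum_k\frac{\lambda_k(\mu+\eta)}{(\mu+\lambda_k)^2}\le2\sup_{\mu>0}\sum_k\Big(\min\Big\{\frac{\lambda_k}\mu,\frac\mu{\lambda_k}\Big\}+\frac\eta{\lambda_k}\Big)\le12.$$

Since $\|Z_k\|_\rho\le\|b_k\|_\rho+F_k(\boldsymbol\varepsilon)$, we obtain $\mathbb E\int\Delta^4d\rho\lesssim(\log m)/m$. This step uses no EDR.

**Step 3: Lower bounds.** Lemma C.2 with $u=1$ bounds the minimax risk below by a constant times $\pi\Psi(\pi)^{p/2}$. The choice $\pi=\pi_0$ has $\Psi(\pi)=1/D$ and gives $D^{2-p/2}/m$. The choice $\pi=(\log m)/m$ has $\Psi(\pi)\asymp1$ and gives $(\log m)/m$. ∎
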